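# Affine Variational Inequalities with No Good Ray Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pivotal method PathAVI for affine variational inequalities (AVI) leaves its starting point and covering vector to the user. This paper asks how many pivots are needed when both are chosen optimally, with full knowledge of the solution. For a symmetric matrix and a polytope in $\mathbb R^n$, we show that $n$ pivots suffice. Without symmetry, every ray start can need $2^{\Omega(\sqrt n)}$ pivots. This happens for matrices arbitrarily close to the identity, on polytopes with sparse descriptions of polynomial size. We then construct positive definite linear complementarity problems of order $\nu$ on which Lemke's method needs $2^{\Omega(\nu^{1/10})}$ pivots for every covering vector.

## 1 Introduction

In this paper, we study the best-case performance of complementary pivoting. Given a polyhedron $C\subset\mathbb R^n$, the problem $\mathrm{AVI}(C,q,M)$ asks for $z\in C$ with $-(Mz+q)\in N_C(z)$. The solver PathAVI of Kim, Huber and Ferris [9], which builds on Cao and Ferris [3], follows the solutions of

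$$tr=Mz+q+w,\qquad z\in C,\quad w\in N_C(z), \tag{1}$$

from large $t$ down to $t=0$. It begins with a *ray start*: a point $\bar z$ of a minimal face of $C$ and a covering vector $r\in\operatorname{ri}N_C(\bar z)$. For $C=\mathbb R^n_+$ this is Lemke's method [11] for the linear complementarity problem (LCP), with covering vector $d=-r$.

The authors of [9] take $\bar z$ from phase 1 of the simplex method, and they note that knowledge of the problem could be used to select another start. This raises a question: does a good ray start always exist?

Earlier lower bounds restrict the start. The examples of Murty [13], Fathi [6] and Fearnley, Jurdziński and Savani [7] fix the covering vector. Morris [12] and Savani and von Stengel [16] treat all starts of Lemke–Howson type, of which there are finitely many. The closest result we know is due to Black [2]. It gives a linear program and one vertex from which every shadow path is exponentially long, which is the case $M=0$ with $\bar z$ fixed. When $\bar z$ is free, however, a linear program can be started at its optimum. In the other direction, covering vectors giving a linear number of pivots are known for special matrix classes [14].

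We show that the answer depends on symmetry. For symmetric $M$ we determine the optimal number of pivots to a solution, and it is at most $n$ (Theorem 3.1). For every positive definite $M$ with enough skew-symmetric part, there is a polytope on which all ray starts are long (Theorem 4.1 and Corollary 4.1). There are also positive definite LCPs on which all covering vectors are long (Theorem 5.1). Hence no rule for choosing the start, however expensive or randomized, makes these methods polynomial on strongly monotone problems.

The main difficulty is that $r$ acts on every variable, so it can disable any fixed substructure that would lengthen the path. We arrange that a covering vector which disables all substructures of one kind activates one of a second kind.

Section 2 explains how pivots are counted, and Section 3 treats symmetric matrices. Section 4 proves the lower bound for AVIs, and Section 5 transfers it to LCPs. Section 6 compares an AVI with its mixed complementarity (MCP) reformulation, and Section 7 concludes.

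We write $\operatorname{ri}$, $\operatorname{par}$ and $\operatorname{lin}$ for the relative interior, parallel subspace and lineality space. The normal cone on the relative interior of a face $F$ is $N_F$, and the polar of $X$ is $X^\circ$. The norm $|\cdot|$ is Euclidean and $\mathbf 1$ is the vector of ones. Positive definite matrices need not be symmetric. Constants in $O(\cdot)$ are absolute.

## 2 Background

The sets $F+N_F$, for the nonempty faces $F$ of $C$, are the cells of the normal manifold [15]. On each linear piece traced by the method, $z+w$ stays in one cell. A *pivot* is a passage to an adjacent cell. An implementation makes at least one basis exchange per pivot.

If $M$ is positive definite, then (1) has exactly one solution $(z(t),w(t))$ for each $t\ge0$, and it is continuous in $t$ [5, Section 2.3]. We call this curve the *path* of $r$. The method must trace all of it, whatever rule resolves degeneracy.

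Two points $(z,w)$ and $(z',w')$ of a path satisfy

$$\langle w-w',z-z'\rangle=\langle w,z-z'\rangle+\langle w',z'-z\rangle, \tag{2}$$

and both terms on the right are nonnegative. We call the points, or their times, *separated* if (2) is positive. Points in a common cell are not separated. If two points are not separated, then $w,w'\in N_C(z)$.

**Definition 2.1.** Let $X$ be a polytope with $0$ in its interior, let $M$ be positive definite, and let $q=0$. The pair $(X,M)$ is *$K$-hard* if the path of every $r\ne0$ has pairwise separated times $0,t_1,\dots,t_K$. The polytope $X$ is $K$-hard if this holds for some $M$.

On a $K$-hard pair every ray start needs at least $K$ pivots. A linear change of variables replaces $M$ by a congruent matrix and preserves (2). Hardness of polytopes is therefore invariant under linear isomorphisms.

## 3 Computing a short ray start for symmetric matrices

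We first show that a symmetric problem can be traversed with no wasted pivots.

**Theorem 3.1.** *Let $M$ be symmetric. Let $z^*\in\operatorname{ri}F$ solve $\mathrm{AVI}(C,q,M)$, where $F$ is a face and $M$ is positive definite on $\operatorname{par}F$. Then the least number of pivots leading from a ray start to $z^*$ is $d=\dim F-\dim\operatorname{lin}C$.*

*Proof.* A pivot changes the dimension of the current face by one. The first face is minimal and the last contains $F$, so $d$ pivots are necessary.

For the converse, give $\operatorname{par}F$ the inner product defined by $M$, and set $F_d=F$ and $z_d=z^*$. Given $z_i\in\operatorname{ri}F_i$ with $i\ge1$, let $z_{i-1}$ be a nearest point of the relative boundary of $F_i$. An inscribed ball touches the boundary there. Hence $z_{i-1}$ lies in the relative interior of a facet $F_{i-1}$ of $F_i$. Moreover, with $e_i=z_{i-1}-z_i$, the functional $Me_i$ is maximized over $F_i$ exactly on $F_{i-1}$.

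The set $\operatorname{ri}N_{F_i}$ consists of the functionals maximized over $C$ exactly on $F_i$. As $C$ is polyhedral, every compact $S\subset\operatorname{ri}N_{F_i}$ satisfies $S+(0,\alpha]Me_i\subset\operatorname{ri}N_{F_{i-1}}$ for small $\alpha>0$.

Fix $r_0\in\operatorname{ri}N_F$ and put $S_d=\{r_0\}$. Choose $\alpha_d,\dots,\alpha_1>0$ in this order, each at most half its predecessor, and put $S_{i-1}=S_i+[\alpha_i/2,\alpha_i]Me_i$. By taking each small enough, we ensure for all $i$ that

- $S_i+(0,\alpha_i]Me_i\subset\operatorname{ri}N_{F_{i-1}}$;
- adding $\sum_{j<i}\beta_je_j$, with $0\le\beta_j\le\alpha_j/\alpha_i$, keeps $z_i$ in $\operatorname{ri}F_i$ and $z_{i-1}$ in $\operatorname{ri}F_{i-1}$.

Define

$$r=r_0+\sum_j\alpha_jMe_j\in\operatorname{ri}N_{F_0},\qquad z(t)=z^*+\sum_j\min(t\alpha_j,1)\,e_j .$$

Let $t_i=1/\alpha_i$, $t_{d+1}=0$ and $t_0=\infty$. Then $z(t)\in\operatorname{ri}F_i$ for $t_{i+1}\le t<t_i$. For $t_{i+1}<t\le t_i$ we have

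$$tr-Mz(t)-q=-(Mz^*+q)+t\Big(r_0+\sum_{j>i}(\alpha_j-1/t)Me_j\Big)\in\operatorname{ri}N_{F_i}.$$

So this curve solves (1) and begins with a ray at $z_0$. It runs through the interiors of the cells of $F_0,\dots,F_d$ and crosses their common facets at relative interior points. These cells are regular because $M$ is positive definite on each $\operatorname{par}F_i$. The method therefore follows the curve and makes $d$ pivots. ∎

**Corollary 3.1.** *Let $M$ be symmetric and $C$ nonempty. If $C$ is bounded or $M$ is positive definite, some ray start solves the AVI in at most $n$ pivots.*

*Proof.* The positive definite case is immediate. For bounded $C$, take a minimizer of $\frac12\langle z,Mz\rangle+\langle q,z\rangle$ on a face $F$ of least dimension. Then $M$ is positive semidefinite on $\operatorname{par}F$. A null direction would lead to a minimizer on a smaller face, so Theorem 3.1 applies. ∎

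## 4 Lower bounds for every ray start

We first describe an operation that turns one change of the active set into $2^L$ changes, provided $L$ other groups of constraints remain active. We then construct a polytope on which every path meets this situation.

### 4.1 Folding a system of inequalities

Consider finitely many affine inequalities $\sigma_i(z)\ge0$. A vector $\lambda\ge0$ is a *$\gamma$-multiplier* at a feasible point $z$ if $\lambda_i>0$ implies $\sigma_i(z)\le\gamma$. Its *normal* is $-\sum_i\lambda_i\nabla\sigma_i$.

Let $G_0,\dots,G_L$ be disjoint index sets, $\theta\ge4$ and $\gamma>0$. *Folding* adds the inequalities

$$\sigma_{ii'}=\theta^a\sigma_i+\theta^b\sigma_{i'}-\gamma4^{-b}\ge0\qquad(i\in G_a,\ i'\in G_b,\ 0\le a<b\le L).$$

A multiplier $\lambda'$ of the folded system *induces* a multiplier $\lambda$ of the original system with the same normal. For $i\in G_a$, we add to $\lambda'_i$ the quantity $\theta^a$ times the multiplier of each new inequality involving $i$. Other entries are unchanged. The doubling argument below follows the pattern of the Klee–Minty cube [10] and the reflections in [1].

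**Lemma 4.1.** *Let $\eta=\gamma(4\theta)^{-L-1}$.*

*(a) An $\eta$-multiplier of the folded system induces a $\gamma$-multiplier at the same point.*

*(b) Let $\lambda'(t)$ be continuous on an interval, each value being an $\eta$-multiplier at some feasible point. Let $\Lambda_b(t)$ be the sum of the induced multipliers over $G_b$. Suppose that, for some $\alpha>0$, we have $\alpha\le\Lambda_b\le\alpha\theta/4$ throughout for $b=1,\dots,L$, and that $\Lambda_0$ takes the value $0$ and a value at least $\alpha$. Then there are $2^L$ times at which no two of the vectors $\lambda'(t)$ are $\eta$-multipliers at a common feasible point.*

*Proof.* If $\lambda'_{ii'}>0$, then $\sigma_i,\sigma_{i'}\le\eta+\gamma/4\le\gamma$. This proves (a).

For (b), let $x_a=\theta^{-a}\sum_{i\in G_a}\lambda'_i$. Let $x_{ab}=x_{ba}$ be the total multiplier of the new inequalities joining $G_a$ and $G_b$. Put

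$$v_a=\theta^{-a}\Lambda_a=x_a+\sum_{b\ne a}x_{ab},\qquad \rho_{a,b}=x_a+\sum_{c>b}x_{ac}\quad(a\le b),\qquad \rho_b=\sum_{a\le b}\rho_{a,b}.$$

If $\rho_{a,b}>0$, then some $i\in G_a$ satisfies

$$\theta^a\sigma_i\le\max(\theta^L\eta,\ \eta+\gamma4^{-b-1})<\gamma4^{-b}/2 .$$

Two such groups $a<a'\le b$ would violate a new inequality. So for each $b$, at most one $\rho_{a,b}$ is positive. Since $\rho_{b-1}-v_b=\sum_{a<b}\rho_{a,b}-\rho_{b,b}$, we obtain

$$\rho_0=v_0,\qquad \rho_b=|\rho_{b-1}-v_b|.$$

Suppose two vectors give $\rho_{b-1}-v_b$ strictly opposite signs. They cannot be $\eta$-multipliers at a common point, since their sum would be one with two positive $\rho_{a,b}$.

It remains to realize all $2^L$ strict sign patterns. Put $\alpha_b=\alpha\theta^{-b}$, so that $\alpha_b\le v_b\le\alpha_{b-1}/4$ for $b\ge1$. We claim that each pattern of length $b$ holds on an interval where $\rho_b$ takes all values in $(0,\alpha_b/2]$. For $b=0$ this follows from the hypothesis.

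On an interval for a pattern of length $b-1$, choose times at which $\rho_{b-1}$ equals $\alpha_b/2$ and $\alpha_{b-1}/2$. At these times $\rho_{b-1}-v_b$ is at most $-\alpha_b/2$ and at least $\alpha_b$, respectively, and it vanishes in between. The components of $\{\rho_{b-1}\ne v_b\}$ in that interval which contain the two times serve for the two extensions of the pattern. ∎

### 4.2 The base polytope

Let $L\ge2$, $n=6L(L+1)$ and $\varepsilon,\mu\in(0,1]$. We identify $\mathbb R^n$ with $\mathbb C^{n/2}$, keeping the real inner product, and assume

$$(Mz)_p=\zeta_pz_p,\qquad \mu\le\operatorname{Re}\zeta_p\le1,\qquad\varepsilon\le\operatorname{Im}\zeta_p\le1 . \tag{3}$$

With $k=3L+2$, split the complex coordinates into *blocks* $B_j=\{jL+1,\dots,(j+1)L\}$ for $j=0,\dots,k$. For a sufficiently large absolute integer $c_0$, set

$$H=k\lceil c_0/\varepsilon\rceil,\quad\varphi=2/H,\quad s=\varphi^2/c_0,\quad\kappa=\lceil c_0n^3/(\mu^2s)\rceil,\quad\gamma=\kappa^{-n},\quad R_j=\kappa^{(j+1)L}.$$

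Choose rational unit vectors $a_1,\dots,a_{2H}\in\mathbb C$ in cyclic order, with consecutive angles in $[\varphi,2\varphi]$. Write $y_p=\kappa^{-p}z_p$.

For each coordinate $p$ and each $e\in\{1,\dots,H\}$ we define a *family* of $L+1$ inequalities with *owner* $p$ and a *target* block $B_j$. If $p\notin B_0$, then $j=0$. If $p\in B_0$, then $j\in\{1,\dots,k\}$ is determined by $j\equiv e\pmod k$. The inequalities are

$$\begin{aligned}
g_{p,e,0}(z)&=\langle a_{2e-1},y_p\rangle\le1,\\
g_{p,e,\ell}(z)&=\langle a_{2e},y_p\rangle+s\operatorname{Re}(y_{jL+\ell}-y_{jL+\ell^+})\le1\qquad(\ell=1,\dots,L),
\end{aligned}$$

where $\ell^\pm$ are the cyclic neighbors of $\ell$ in $\{1,\dots,L\}$. They define a polytope $C_0$, with slacks $1-g_i$.

Averaging over $\ell$ shows that $\langle a_h,y_p\rangle\le1$ on $C_0$ for all $h$. Hence $|y_p|\le1+\varphi^2$, and the term containing $s$ has modulus at most $3s$. If an inequality with owner $p$ uses $a_h$ and has slack at most $\gamma$, then its $s$-term is at least $-\gamma$, and

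$$\langle a_h,y_p\rangle\ge1-4s,\qquad\text{so}\qquad|y_p-a_h|=O(\varphi). \tag{4}$$

For given $y_p$, at most two vectors $a_h$ satisfy (4), and they are adjacent. Otherwise a third vector lies between two of them, at angle at least $\varphi$ from each. It is a nonnegative combination of the two with coefficient sum at least $1+\varphi^2/3$, so its inner product with $y_p$ exceeds $1$.

Now fix $r$ with $\max_p|r_p|=1$. Consider any continuous curve $(z(t),\lambda(t))$, $t\ge0$, such that $\lambda(t)$ is a $\gamma$-multiplier at $z(t)\in C_0$ whose normal $w$ satisfies $tr=Mz+w$. Let $T_p$ be the total multiplier with owner $p$, and let $T=\sum_pT_p$. Pairing the equation with $z$ gives $\mu|z|^2+T/2\le t\sqrt n\,|z|$. Hence

$$|z|\le t\sqrt n/\mu,\qquad T\le t^2n/\mu. \tag{5}$$

For a set $S$ of coordinates, let $z_S$ agree with $z$ on $S$ and vanish elsewhere. Suppose that each inequality with positive multiplier and owner outside $S$ has its target contained in $S$ or disjoint from $S$. Such inequalities have $g_i(z_S)\ge-\gamma$. Those with positive multiplier and owner in $S$ have $g_i(z_S)\ge1/2$. Pairing with $z_S$ therefore gives

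$$\mu|z_S|^2+\tfrac12\sum_{v\in S}T_v\le t|r_S||z_S|+\gamma T. \tag{6}$$

Finally, for $v=jL+\ell$ we have

$$\kappa^vw_v=\sum_hu_{v,h}a_h+s\sum_{(p,e)\text{ with target }B_j}(\lambda_{p,e,\ell}-\lambda_{p,e,\ell^-}), \tag{7}$$

where $u_{v,h}$ is the total multiplier of the inequalities with owner $v$ that use $a_h$.

Call a block $B_j$ with $j\ge1$ *weak* if $|r_{B_j}|\le1/R_j$. The next proposition is the only place in this section where asymmetry is used.

**Proposition 4.1.** *Suppose some block is weak. Then there are a family $(p,e)$ and a subinterval of $[0,4R_k^2]$ on which $\lambda_{p,e,\ell}\ge1$ for $\ell=1,\dots,L$, while $\lambda_{p,e,0}$ takes the value $0$ and a value at least $1$.*

*Proof.* Choose $p$ with $|r_p|=1$, and let $t=\tau\kappa^p$ with $2\le\tau\le3$. Put $\iota=n^2/(\mu^2\kappa)$, so that $\iota\le s/(c_0n)$.

We first show that the other owners are negligible. For $v>p$, (5) gives $|y_v|<1/2$, so $T_v=0$ by (4). Each target of $p$ is contained in or disjoint from $S=\{1,\dots,p-1\}$, and $|z_S|\le2\kappa^{p-1}$. Thus (5) and (6) give

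$$\sum_{v\ne p}T_v=O(\iota)\kappa^{2p}. \tag{8}$$

Next we show that the normal in coordinate $p$ rotates. Let $f=\kappa^{-2p}\sum_hu_{p,h}a_h$. By (7) and (8),

$$\tau r_p=\zeta_py_p+f+O(\iota).$$

Since $|\zeta_p|\le\sqrt2$, this implies $|f|\ge1/2$. By (4), $y_p=f/|f|+O(\varphi)$. Let $\psi$ be the argument of $r_p/f$. Then

$$\tau(\cos\psi+\mathrm i\sin\psi)=\zeta_p+|f|+O(\varphi).$$

Hence $\cos\psi>0$ and $\sin\psi=\operatorname{Im}\zeta_p/\tau+O(\varphi)$. As $\tau$ runs from $2$ to $3$, the direction of $f$ sweeps an arc of length at least $\varepsilon/6-O(\varphi)\ge\varepsilon/7$.

For large $c_0$, this arc contains $k$ consecutive pairs $(a_{2e-1},a_{2e})$. If $p\in B_0$, choose such an $e$ whose target is weak. Otherwise choose any such $e$. Let $B_j$ be its target.

Pass to a subinterval on which the direction of $f$ stays between $a_{2e}$ and the bisector of the pair, and attains both. Only adjacent vectors $a_h$ carry multipliers, so the other families of $p$ have none there. Moreover $u_{p,2e}\ge\kappa^{2p}/4$ throughout, and $\lambda_{p,e,0}=u_{p,2e-1}$ takes the value $0$ and a value at least $\kappa^{2p}/4$.

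It remains to show that $u_{p,2e}$ is shared almost equally among its $L$ inequalities. We claim that

$$\kappa^vw_v=O(\iota)\kappa^{2p}\qquad(v\in B_j).$$

If $j=0$, then $v<p$ and $|w_v|\le t+2|z_v|=O(\kappa^p)$, which suffices. If $B_j$ is weak, apply (6) with $S=B_j$. Using (5) and $\gamma\le R_j^{-2}$, we get $|z_S|\le2t\sqrt n/(\mu R_j)$. Hence $\kappa^v|w_v|\le R_j(t/R_j+2|z_S|)=O(\sqrt n/\mu)\kappa^p$, which also suffices.

Now (7) and (8) give $\lambda_{p,e,\ell}-\lambda_{p,e,\ell^-}=O(\iota/s)\kappa^{2p}$ for every $\ell\ge1$. Therefore

$$\lambda_{p,e,\ell}\ge\kappa^{2p}\Big(\frac1{4L}-O(L\iota/s)\Big)\ge\frac{\kappa^{2p}}{8L}\ge1.\qquad∎$$

For the remaining case we group the families. For $1\le j\le L$, let $\mathcal G_j$ consist of the families with owner in $B_j$ or with target $B_j$. Let $\mathcal G_0$ consist of the families with owner in $B_{2L+2}\cup\dots\cup B_k$. These groups are disjoint, because every family involves exactly one block other than $B_0$.

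**Proposition 4.2.** *Suppose no block is weak. On $[4R_L^2,4R_k^2]$, each of $\mathcal G_1,\dots,\mathcal G_L$ has total multiplier at least $1$. The total multiplier of $\mathcal G_0$ is $0$ at the left endpoint and at least $1$ at the right endpoint.*

*Proof.* For $j\ge1$ and $t\ge4R_j^2$, the bound $|z_{B_j}|\le2R_j$ gives $|w_{B_j}|\ge t/R_j-3R_j\ge1$. Each $g_i$ has norm at most $1$. So the inequalities involving a variable of $B_j$ have total multiplier at least $1$. This proves the first assertion.

Every owner $p$ in $\mathcal G_0$ has $\kappa^p\ge\kappa R_L^2$. At the left endpoint, (5) gives $|y_p|<1/2$, so $T_p=0$.

At the right endpoint, each of the $L$ owners in $B_0$ uses at most one vector $a_{2e}$. Their inequalities with positive multiplier therefore involve at most $L$ of the $L+1$ blocks $B_{2L+2},\dots,B_k$. In a remaining block, the total multiplier of at least $1$ belongs to inequalities with owner in that block. ∎

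### 4.3 The lower bound

We now fold twice, once for each of the two cases.

**Theorem 4.1.** *Let $L\ge2$ and $n=6L(L+1)$, and let $M$ satisfy (3). There is a polytope $C\subset\mathbb R^n$ with $-C\subset2C$ such that $(C,M)$ is $2^L$-hard. In particular, every ray start for $\mathrm{AVI}(C,0,M)$ needs at least $2^L$ pivots.*

*The polytope is given by $O(L^{10}/\varepsilon^2)$ rational inequalities. Each involves at most $12$ variables and has bit size polynomial in $L$ and $\log(2/(\varepsilon\mu))$.*

*Proof.* Let $U=\lceil16R_k^4n/\mu\rceil$. By (5), it bounds $T$ on $[0,4R_k^2]$.

First fold each family of $C_0$ separately, with $G_\ell=\{(p,e,\ell)\}$ and parameters $\theta_1=4U$ and $\gamma$. Put $\eta_1=\gamma(4\theta_1)^{-L-1}$. Then fold the resulting system once, with parameters $\theta_2=8U\theta_1^L$ and $\eta_1$. In this second folding, $G_j$ consists of all old and new inequalities of the families in $\mathcal G_j$. Call the resulting polytope $C$.

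The first folding gives $O(nHL^2)=O(L^5/\varepsilon)$ inequalities with at most six variables each. The second combines these in pairs, and the size bounds follow. At $0$, and at $-z/2$ for $z\in C$, all base slacks are at least $2/5$. Folding preserves this bound. So $0$ is an interior point and $-C\subset2C$.

Fix $r\ne0$, scaled so that $\max_p|r_p|=1$, and consider its path on $C$. Triangulate the normal fan of $C$ without adding rays. The coordinates of $w(t)$ in this triangulation give a continuous $0$-multiplier $\lambda''(t)$ at $z(t)$ with normal $w(t)$. By Lemma 4.1(a), it induces an $\eta_1$-multiplier $\lambda'(t)$ of the intermediate system, and then a $\gamma$-multiplier $\lambda(t)$ of $C_0$. Section 4.2 therefore applies.

If some block is weak, Proposition 4.1 verifies the hypotheses of Lemma 4.1(b) for the first folding of one family, with $\alpha=1$.

Suppose no block is weak. On each family, the total of $\lambda'$ lies between $1/(2\theta_1^L)$ times the total of $\lambda$ and the total of $\lambda$. So Proposition 4.2 verifies the hypotheses for the second folding, with $\alpha=1/(2\theta_1^L)$.

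In either case the lemma supplies $2^L$ times. If two of them, $t$ and $t'$, were not separated, then $w(t')\in N_C(z(t))$. Both $\lambda''(t)$ and $\lambda''(t')$ would be $0$-multipliers at $z(t)$, and both $\lambda'(t)$ and $\lambda'(t')$ would be $\eta_1$-multipliers there. This contradicts the lemma. Each of the times is also separated from $0$, since $\langle w,z\rangle\ge T/2>0$. ∎

Taking $\zeta_p=1+\mathrm i\varepsilon$ gives a block diagonal matrix at distance $\varepsilon$ from the identity. For the identity itself, $n$ pivots suffice on the same polytope by Corollary 3.1. The special form (3) can also be removed.

**Corollary 4.1.** *Let $M$ be any positive definite matrix of order $n'$, with symmetric part $M_s$ and skew-symmetric part $M_a$. Suppose $M_s^{-1}M_a$ has at least $6L(L+1)$ eigenvalues of modulus at least $\varepsilon\in(0,1]$. Then for every $q$ there is a polytope with $O(L^{10}/\varepsilon^2)+2n'$ facets on which every ray start needs at least $2^L$ pivots.*

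*Proof.* By the real normal form of $M_s^{-1/2}M_aM_s^{-1/2}$ and a scaling of its planes, $M$ is congruent to a direct sum whose first summand satisfies (3) for some $\mu>0$. Take the product of the polytope of Theorem 4.1 with a cube, return to the original coordinates, and translate by $-M^{-1}q$. The path splits over the two factors. A covering vector is interior to the normal cone of a vertex, so its first component is nonzero. ∎

## 5 Extension to linear complementarity problems

An orthant leaves no freedom to add inequalities, so the construction has to be moved into the matrix. We do this by showing that a simplex is hard. A polytope with a marked relative interior point is regarded as lying in its affine hull, with that point as origin. A *section* is an intersection with a linear subspace.

### 5.1 Operations preserving hardness

**Proposition 5.1.** *Let $X$ be a polytope with $0$ in its interior.*

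*(a) If $X$ is $K$-hard, so is every polytope sufficiently close to $X$ in Hausdorff distance.*

*(b) If $X$ is $K$-hard, so is $X^\circ$.*

*(c) If $E$ is a linear surjection and both $X\cap\ker E$ and $E(X)$ are $K$-hard, so is $X$. In particular, products of $K$-hard polytopes are $K$-hard.*

*Proof.* (a) Let $(X,M)$ be $K$-hard. Suppose $X_j\to X$ and unit vectors $r_j\to r$ violate Definition 2.1 for $(X_j,M)$. For fixed $t$, every limit point of the solutions of (1) solves the limiting problem. By uniqueness the solutions converge. The finitely many strict inequalities for $r$ then hold for large $j$, a contradiction.

(b) Let $(X,M)$ be $K$-hard. Given $r^\circ\ne0$, take a point $(z,w)$ at time $t$ on the path of $Mr^\circ$, with $h=\langle w,z\rangle>0$. Put $z^\circ=w/h$ and $w^\circ=z/h$. Then

$$z^\circ\in X^\circ,\qquad w^\circ\in N_{X^\circ}(z^\circ),\qquad (t/h)\,r^\circ=M^{-1}z^\circ+w^\circ .$$

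For two such points, this transformation divides (2) by $hh'$. Also $\langle w^\circ,z^\circ\rangle=1/h>0$. Hence $(X^\circ,M^{-1})$ is $K$-hard.

(c) Use coordinates $z=(u,v)$ with $Ez=v$. Let $M'$ and $M''$ make the section and the image $K$-hard. We claim that $\delta M'\oplus M''$ works for small $\delta>0$. Otherwise there are $\delta_j\to0$ and violating unit vectors $r_j\to(r',r'')$.

Suppose $r'=0$, and fix $t$. Any limit point of the solutions satisfies $w=(0,tr''-M''v)\in N_X(u,v)$. So $v$ is the point at time $t$ on the path of $r''$ in $E(X)$. Since $u$ is bounded, the quantities (2) converge to those of that path. This is a contradiction.

Suppose $r'\ne0$, and put $t=\delta_j\tau$ with $\tau$ fixed. Then

$$\hat w=w/\delta_j=\tau r_j-(M'u,\ M''v/\delta_j),\qquad\langle\hat w,z\rangle\le\tau|z|.$$

If $X$ contains the ball of radius $\varrho$ about $0$, then $\langle\hat w,z\rangle\ge\varrho|\hat w|$. So $\hat w$ is bounded, and hence $v\to0$. Every limit point satisfies $\tau r'-M'u\in N_{X\cap\ker E}(u)$. The quantities (2), divided by $\delta_j$, thus converge to those of the path of $r'$ in the section. This is again a contradiction. ∎

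The next result adds two dimensions at a time.

**Proposition 5.2.** *Let $X$ be a polytope with $0$ in its interior. Let $E,G$ be linear maps to $\mathbb R^2$, with $E$ surjective and $X\cap\ker E$ $K$-hard. Suppose that for all small $\chi>0$ the polygon $Y=(E+\chi G)(X)$ lies between the discs of radii $1$ and $R$ about $0$, and its normal cones have angle less than $1/(2RK)$. Then $X$ is $K$-hard.*

*Proof.* Identify $\ker(E+\chi G)$ with $\ker E$ by orthogonal projection. Since $0$ is interior to $X$, the corresponding sections converge as $\chi\to0$. By Proposition 5.1(a) and (c), it suffices to show that $Y$ is $K$-hard.

Let $M$ be a rotation by an angle $\psi$ with $\arccos(1/R)+1/(2R)<\psi<\pi/2$. On the path of $r$, we have $z=tM^{-1}r$ until $z$ reaches the boundary. At that moment the angle between $z$ and $r$ is $\psi$. Afterwards $w\ne0$, and the angle between $w$ and $z$ is at most $\arccos(1/R)$, because $\langle w,z\rangle\ge|w|$.

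The angle between $w$ and $r$ therefore starts above $1/(2R)$. It tends to $0$ as $t\to\infty$, so it takes each value $j/(2RK)$, $j=1,\dots,K$. No two of these normals lie in one normal cone. Their times are thus separated from each other and from $0$. ∎

### 5.2 A hard simplex

A regular polygon with $p$ sides is a linear image of a polytope with $O(\log p)$ facets [1, 8]. Fix such a polytope $\Gamma$ for $p=4^L$, with $b=O(L)$ facets. Put $\delta=2\pi/4^L$ and $K=2^L$. Call a polytope *rich* if it has a face affinely isomorphic to $\Gamma$.

**Lemma 5.1.** *Let $Y$ be rich, with $0$ in its interior.*

*(a) For each unit $e\in\mathbb R^2$ there is a linear map $G_e$ to $\mathbb R^2$ with the following property. Each normal cone of $G_e(Y)$ meets the set of directions within angle $\pi/2-\delta$ of $e$ in an arc of length at most $\delta$.*

*(b) Let $Z$ be a polytope with $0$ in its interior and $-Z\subset aZ$, where $24aK\delta<1$. Let $Z'$ be a section of $Z$ of even codimension. If $Y\times Y\times Z'$ is $K$-hard, so is $Y\times Y\times Z$.*

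*Proof.* (a) Let the linear functional $h$ expose the face $\Gamma$, and let the linear map $G_0$ send that face onto a translate of the regular polygon. Put $G_e(y)=G_0y+\beta h(y)e$. For large $\beta$, every direction in the stated set is maximized only on the image of $\Gamma$. That image is again a translate of the polygon.

(b) Sections and linear images inherit the property $-Z\subset aZ$. By induction we may assume codimension two, so that $Z'=Z\cap\ker E$. Apply John's theorem to $E(Z)\cap-E(Z)$ to choose coordinates in which $E(Z)$ lies between the discs of radii $1$ and $\sqrt2a$. For small $\chi$, the polygon

$$E(Z)+\chi G_e(Y)+\chi G_{-e}(Y)$$

lies between the discs of radii $1$ and $2a$. Its normal fan refines those of the summands. The two sets of directions in (a) omit a total angle of $4\delta$, so its normal cones have angle at most $6\delta$. Proposition 5.2 applies with $R=2a$. ∎

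**Proposition 5.3.** *For all large $L$, some simplex with $O(L^{10})$ vertices and a marked interior point is $2^L$-hard.*

*Proof.* Take $C\subset\mathbb R^n$ from Theorem 4.1 with $\varepsilon=\mu=1$. For large $L$ we have $b\le n$.

We first make $C$ rich. Place a copy of $\Gamma$ in a facet $\{g=1\}$, and describe it within that hyperplane by $O(n)$ affine inequalities $h_i\le0$. Add the inequalities $g+\chi h_i\le1$. For small $\chi>0$, the resulting polytope $P$ is rich, satisfies $-P\subset3P$, and is $K$-hard by Proposition 5.1(a). Write $P=\{z:A^Tz\le\mathbf 1\}$. The matrix $A$ has $m=O(L^{10})$ columns $A_i$, whose convex hull is $P^\circ$.

Next we construct an auxiliary polytope $F$. Using suitably scaled slacks, write

$$\Gamma\cong\{\beta\in\mathbb R^b_+:\mathbf 1^T\beta=1,\ D\beta=0\},$$

where $D$ has $n$ rows and is scaled so that its columns lie in $P^\circ$. Form $\bar A=[A\ \ D\ \ 0]$ with $2m+1$ or $2m+2$ zero columns, so that its number $\nu_0$ of columns is odd. Let

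$$F=\{\lambda\in\mathbb R^{\nu_0}_+:\mathbf 1^T\lambda=1,\ \bar A\lambda=0\}.$$

The face of $F$ supported on the columns of $D$ is $\Gamma$, so $F$ is rich.

If $\bar a$ is the average column of $A$, then $-\bar a/3\in P^\circ$. Hence there is a probability vector $\omega$ with $A\omega=0$ and all entries at least $1/(4m)$. In the same way obtain $\omega'$ for $[A\ \ D]$. Mark the point $\lambda^*=\frac14(\omega',\omega,\omega,\omega'')\in F$, where $\omega''$ is uniform on the last one or two coordinates.

All entries of $\lambda^*$ are at least $1/a$, where $a=16\nu_0$. So $F$ has the even dimension $\nu_0-1-n$, and $-F\subset aF$ with respect to $\lambda^*$. Now replace the second and third blocks of $\lambda^*$ by

$$\tfrac14\big(\omega_i(1-\langle A_i,z\rangle)\big)_i\qquad\text{and}\qquad\tfrac14\big(\omega_i(1-\langle A_i,z'\rangle)\big)_i .$$

As $(z,z')$ varies, this exhibits $P\times P$ as a section of $F$.

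For large $L$ we have $24aK\delta<1$. The product $P\times P$ is $K$-hard. Lemma 5.1(b), with $Y=P$, $Z=F\times F$ and $Z'=\{0\}$, shows that $P\times P\times F\times F$ is $K$-hard. A second application, with $Y=Z=F$ and $Z'=P\times P$, shows that $F\times F\times F$ is $K$-hard.

We pass from this product to the join

$$J=\{(m_1f_1,m_2f_2,m_3f_3):f_i\in F,\ m_i\ge0,\ m_1+m_2+m_3=3\},$$

marked at $(\lambda^*,\lambda^*,\lambda^*)$. Let $e_1,e_2,e_3$ be the cube roots of unity. The maps $E=\sum m_ie_i$ and $G=\sum m_iG_{e_i}(f_i-\lambda^*)$ are linear on $J$ and vanish at the marked point. We have $J\cap\ker E=F\times F\times F$ and

$$(E+\chi G)(J)=3\operatorname{conv}\bigcup_i\big(e_i+\chi G_{e_i}(F-\lambda^*)\big).$$

For small $\chi$, the normals at a vertex in the $i$th set are within $61^\circ$ of $e_i$. By Lemma 5.1(a), all normal cones have angle at most $\delta$. Proposition 5.2 with $R=4$ shows that $J$ is $K$-hard.

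Finally, let $\Sigma$ be the simplex of vectors $(\lambda^1,\lambda^2,\lambda^3)\in\mathbb R^{3\nu_0}_+$ with total sum $3$, with the same marked point. The kernel of the map $(\bar A\lambda^1,\bar A\lambda^2,\bar A\lambda^3)$ meets $\Sigma$ in $J$. The image of $\Sigma$ is $3(P\times P\times P)^\circ$, which is $K$-hard by Proposition 5.1(b). Proposition 5.1(c) completes the proof. ∎

### 5.3 Lemke's method

Lemke's method with covering vector $d>0$ traces the solutions of

$$0\le z\ \perp\ v=Mz+q+td\ge0. \tag{9}$$

Here two solutions are separated exactly when $\langle z,v'\rangle+\langle z',v\rangle>0$. The lexicographic rule makes the pivots of the problem with $q$ replaced by $q+(\chi,\chi^2,\dots)$, for all sufficiently small $\chi>0$ [4].

**Theorem 5.1.** *For all large $L$ there are a positive definite matrix $M$ of order $\nu=O(L^{10})$ and a vector $q<0$ such that Lemke's method with the lexicographic rule makes at least $2^L$ pivots for every covering vector $d>0$. Unless $d$ is a multiple of $-q$, the bound holds for every rule resolving degeneracy.*

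*Proof.* Identify the simplex of Proposition 5.3 with the standard simplex $\Delta\subset\mathbb R^\nu$, marked at $c>0$. Extend the bilinear form on $\mathbf 1^\perp$ that makes it $K$-hard to a matrix $W_0$ with $W_0c=W_0^Tc=0$. Then $W=W_0+\mathbf 1\mathbf 1^T$ is positive definite and $Wc=\mathbf 1$. Set $M=W^{-1}$ and $q=-c$, and normalize $\mathbf 1^Td=1$.

For $r\notin\mathbb R\mathbf 1$, the point $u\in\Delta$ at time $\tau$ on the simplex path is characterized by the existence of a scalar $h$ with

$$\xi=W_0u-\tau r+h\mathbf 1\ge0,\qquad\langle\xi,u\rangle=0.$$

Hardness gives $K$ such points with $\tau>0$ and $\langle\xi,c\rangle>0$, such that $\langle\xi,u'\rangle+\langle\xi',u\rangle>0$ for each pair. We turn them into solutions of (9) of the form $(z,v)=\beta(\xi,u)$ with $\beta>0$.

Suppose $d\ne c$, and take $r=W_0d$. This is not a multiple of $\mathbf 1$, since $\langle r,d-c\rangle>0$. For $\tau\le1$ the simplex path is $u=c+\tau(d-c)$, with $\xi=0$. So the $K$ points have $\tau>1$ and $h=\langle\xi,c\rangle>0$. Put $\beta=1/(h+\tau-1)$ and $t=\beta\tau$. Then

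$$W(\beta u-q-td)=\beta(W_0u-\tau r)+(\beta+1-t)\mathbf 1=\beta\xi,$$

which is (9).

Suppose $d=c$, and consider the perturbed vector $\tilde q=q+(\chi,\dots,\chi^\nu)$. Take $r=W(\tilde q-q)$, choosing $\chi$ small so that $r\notin\mathbb R\mathbf 1$ and $\|r\|_\infty<1$. Put $\beta=1/\tau$ and $t=1+\beta-\beta h$. Since $h=\tau\langle r,u\rangle-\langle u,W_0u\rangle<\tau$, we have $t>0$. Moreover,

$$W(\beta u-\tilde q-tc)=\beta W_0u-r+(\beta+1-t)\mathbf 1=\beta\xi,$$

which is (9) for $\tilde q$.

In both cases we have $K$ pairwise separated solutions. Each is also separated from the solution at $t=0$, which has $v=0$ and $z=\mathbf 1$ or $z=\mathbf 1-r>0$. Hence at least $K=2^L$ pivots occur. ∎

## 6 Best-case performance comparison: AVI vs MCP reformulation

It is shown in [9, Section 5] that the normal manifold of $C$ has no more cells than that of the MCP reformulation. This suggests that pivoting on the AVI should be faster. On individual instances the opposite can hold, even if the AVI receives its best start.

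Write the polytope of Theorem 4.1 as $\{z:Az\ge b\}$, with $b<0$. The MCP reformulation is

$$Mz-A^T\lambda=0,\qquad0\le\lambda\ \perp\ Az-b\ge0.$$

Its feasible set $\mathbb R^n\times\mathbb R^m_+$ has the single minimal face $\{\lambda=0\}$. A ray start there has $Mz=0$, so it is already at the solution. The reformulation needs no pivots, whereas every ray start on the AVI needs at least $2^L$. The lower bound thus measures a limitation of ray starts, since the instances themselves are easy to solve.

## 7 Conclusions

We have shown that a short ray start always exists for symmetric AVIs on polytopes, and that an arbitrarily small skew-symmetric part can make every ray start exponentially long in a power of the problem size. Symmetry is equally decisive for Lemke's method on positive definite LCPs.

The AVI instances are explicit, sparse and of polynomial bit size. The LCP instances come from limiting arguments, and we have not bounded the size of their entries. We also leave open whether the exponents $\sqrt n$ and $\nu^{1/10}$ can be made linear.
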